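\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\Large On the Exact Minimax Solution of the\\[3pt] Fixed-Budget Thresholding Bandit Problem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the thresholding bandit problem, $n$ samples are used to decide which of $k$ arms have means above a threshold. The published upper and lower bounds for this problem differ by constant factors in the error exponent. We solve the problem exactly, at every finite budget, over the instances whose means are at least $\Delta$ away from the threshold. The optimal algorithm pulls the arm whose sum of centered rewards is closest to zero. This is the knowledge gradient rule for a two-point prior. For normal rewards with a common variance $\sigma^2$, it is minimax for both the probability of error and the expected number of mistakes, simultaneously for all $n$, $\Delta$ and $\sigma$, and no other sampling rule is minimax. It is also exactly minimax for binary rewards with a central threshold, where we obtain the minimax risk in closed form. As a consequence, the smallest budget that guarantees error probability $\delta$ with normal rewards is $(1+o(1))\frac{(k+1)^2\sigma^2}{2k\Delta^2}\log\frac{k}{\delta}$ as $\delta\to0$, uniformly over $k\ge2$ and $\Delta\le\sigma$.
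\end{abstract}

\section{Introduction}\label{sec1}

In the thresholding bandit problem (TBP), an agent faces $k$ arms with unknown mean rewards and is given a threshold. It pulls one arm per round and sees a noisy reward from that arm. After $n$ rounds, it must declare for every arm whether the mean lies above or below the threshold \cite{locatelli}. The problem models the allocation of labeling effort in crowdsourcing \cite{chen} and the comparison of simulated systems with a standard \cite{xie}. Together with best arm identification, it is a basic test case for the theory of fixed-budget pure exploration.

Several algorithms for the TBP are optimal up to a constant in the error exponent. They include the anytime parameter-free thresholding algorithm (APT, \cite{locatelli}), the logarithmic-sample algorithm \cite{tao} and the Frank--Wolfe index rules of \cite{ouhamma}. The constants matter, since they multiply the budget. Suppose that the rewards are normal with variance $\sigma^2$ and that all means are at distance at least $\Delta$ from the threshold. The bound for APT in \cite{ouhamma} then has exponent $\Delta^2/(8k\sigma^2)$, uniform sampling has exponent $\Delta^2/(2k\sigma^2)$, and the lower bound in \cite{ouhamma} rules out exponents above $2\Delta^2/(k\sigma^2)$. The same paper observed numerically that adaptive algorithms beat uniform sampling even when all gaps are equal, and left the theory of this effect open.

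The difficulty is typical of fixed-budget problems. The optimal exponent is unknown for most identification tasks, and for several of them no algorithm is best on all instances \cite{qin,degenne,goldberger}. This makes the minimax criterion a natural target. For best arm identification, the general minimax construction of \cite{komiyama} is asymptotic and computationally intractable. At a finite budget, even the Bayesian TBP is a dynamic program over the joint state of all the arms. It decouples if the horizon is geometric or is replaced by a sampling cost \cite{xie}, but under a fixed horizon it has been treated by approximations \cite{chen}.

One such approximation is the knowledge gradient (KG, \cite{gupta,frazier}), which plans for a single further pull. Rules of this kind are known to be optimal over long horizons only in special cases. Examples are Feldman's two-armed bandit \cite{feldman}, the search for a single target with symmetric measurements \cite{castanon}, and selection between two normal alternatives \cite{frazier}. These are the closest precedents for our work. In the TBP there are $2^k$ possible answers, and the minimax criterion also requires control of instances outside the support of the prior.

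In this paper, we show that a KG rule solves the TBP exactly under a minimum-gap condition. The rule pulls the arm with the smallest product of the number of pulls and the empirical distance to the threshold. This index was proposed as a myopic heuristic for nested simulation in \cite{broadie}. We prove that it is minimax for every $k$, $n$ and $\Delta$, for every nondecreasing concave function of the number of mistakes, and for every exponential family with a symmetric unimodal base density. To our knowledge, no algorithm for the TBP was previously known to be exactly minimax at every budget.

We then compute the optimal performance. For binary rewards, we express the minimax risk through the durations of $k+1$ independent sequential probability ratio tests. For normal rewards, we give finite-time bounds which show that the optimal exponent is $2k\Delta^2/((k+1)^2\sigma^2)$. Thus neither uniform sampling nor the earlier lower bound is tight, and adaptivity improves the exponent by exactly the factor $4k^2/(k+1)^2$.

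\subsection*{Organization of the Paper}

The model, the algorithm and the criteria are defined in Section \ref{sec2}. Section \ref{sec3} states the results, and Section \ref{sec4} evaluates them on small examples. Section \ref{sec5} discusses their scope. All proofs are in the appendix.

\section{Preliminaries}\label{sec2}

\subsection{Problem Setup}

There are $k\ge2$ arms, and rewards are centered so that the threshold is zero. Let $\X$ be $\mathbb{R}$ or $\mathbb{Z}$. Integrals over $\X$ are with respect to Lebesgue measure or counting measure, respectively. Let $h$ be an even probability density on $\X$ that is nonincreasing on $\X\cap(0,\infty)$ and is not a point mass. We assume that $M(\eta)=\int e^{\eta x}h(x)\dd x$ is finite for all real $\eta$. The rewards of arm $i$ have density
\[
e^{\eta_i x}h(x)/M(\eta_i),
\]
where $\eta_i\neq0$ is unknown, and all rewards are independent. The mean $\mu_i$ is an odd and strictly increasing function of $\eta_i$. A minimum gap $|\mu_i|\ge\Delta$ is therefore equivalent to $|\eta_i|\ge\theta$ for a corresponding $\theta>0$. We write
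\[
\mathcal{C}_\theta=\{\boldsymbol{\eta}\in\mathbb{R}^k:\ |\eta_i|\ge\theta\text{ for all }i\}.
\]
The two main examples are the following.
\begin{itemize}
\item \emph{Normal rewards.} Here $h$ is the $\mathcal{N}(0,\sigma^2)$ density, arm $i$ has law $\mathcal{N}(\mu_i,\sigma^2)$, and $\theta=\Delta/\sigma^2$.
\item \emph{Binary rewards.} Here $\X=\mathbb{Z}$, $h(\pm1)=1/2$ and $\tanh\theta=\Delta$. This is the Bernoulli model with threshold $1/2$, coded as $\pm1$.
\end{itemize}

In round $t$, a policy pulls an arm $I_t$, chosen from the past observations and possibly at random. Let $N_{i,t}$ and $S_{i,t}$ be the number and the sum of the rewards of arm $i$ after round $t$, and let $S_t=(S_{1,t},\dots,S_{k,t})$. After round $n$, the policy reports a sign for each arm. Let $W$ be the number of wrong signs. The loss is $\ell(W)$, where $\ell$ is a nondecreasing function on $\{0,\dots,k\}$ with $\ell(0)=0$. We call $\ell$ concave if its increments are nonincreasing.

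\subsection{Knowledge Gradient}

Fix $\theta$ and consider the prior $\eta_i=\theta\xi_i$, where $\xi$ is uniform on $\{-1,1\}^k$. Given a history with $S_t=s$, the signs $\xi_i$ are independent and $\P(\xi_i=1)=1/(1+e^{-2\theta s_i})$. Let $m(\xi)$ count the negative entries of $\xi$, and define
\[
Z(s)=\prod_{i=1}^k2\cosh(\theta s_i),\qquad
U_0(s)=\sum_{\xi\in\{-1,1\}^k}\ell(m(\xi))\exp\Big\{\theta\sum_{i=1}^k\xi_i|s_i|\Big\}.
\]
Then $U_0(s)/Z(s)$ is the posterior expected loss of reporting the signs of $s$. Put $\nu=h/M(\theta)$, so that $\int e^{\pm\theta x}\nu(x)\dd x=1$. With $\mathbf{e}_i$ the $i$-th unit vector, let
\begin{equation}\label{dp}
(A_iU)(s)=\int U(s+x\mathbf{e}_i)\nu(x)\dd x,\qquad U_{t+1}=\min_iA_iU_t,\qquad u_t=U_t/Z.
\end{equation}
The next reward of arm $i$ has predictive density $\nu(x)Z(s+x\mathbf{e}_i)/Z(s)$. Hence the expected value of $u_t$ after a pull of arm $i$ is $A_iU_t(s)/Z(s)$. In particular, the knowledge gradient of arm $i$, which is the expected loss reduction from one more pull, equals $(U_0-A_iU_0)(s)/Z(s)$.

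Lemma \ref{lem2} below implies that, for concave $\ell$, an arm with the smallest $|s_i|$ has the largest knowledge gradient. This gives Algorithm \ref{alg}, which we call the KG algorithm. It differs from the more familiar version based on normal priors, and its sampling rule does not involve $n$, $\theta$, $h$ or $\ell$.

\begin{algorithm}[h]
\caption{Knowledge Gradient for the TBP}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} number of arms $k$.
\STATE Set $S_{i,0}=0$ for all $i$.
\FOR{$t=1$ {\bfseries to} $n$}
\STATE Pull $I_t=\arg\min_i|S_{i,t-1}|$, breaking ties in favor of the smallest $i$.
\STATE Add the observed reward to the sum of arm $I_t$.
\ENDFOR
\STATE {\bfseries Output:} the sign of $S_{i,n}$ for each $i$, with an independent fair coin if $S_{i,n}=0$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Measures}

Our criterion is frequentist. The minimax risk is
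\[
r_n^*=\inf_{\text{policies}}\ \sup_{\boldsymbol{\eta}\in\mathcal{C}_\theta}\E_{\boldsymbol{\eta}}[\ell(W)],
\]
where the policies may depend on $n$, $\theta$, $h$ and $\ell$. The two standard measures for the TBP are both concave losses.
\begin{itemize}
\item Probability of error (PE, \cite{locatelli}). This is $\ell(W)=\min\{W,1\}$, with minimax risk denoted by $e_n^*$.
\item Aggregate regret (AR, \cite{tao,ouhamma}). This is $\ell(W)=W$, with minimax risk denoted by $a_n^*$.
\end{itemize}

\section{Theoretical Results}\label{sec3}

We begin with four lemmas. Lemma \ref{lem1} records the shape of the Bayes value, and Lemma \ref{lem2} computes the knowledge gradient. Lemma \ref{lem3} describes the KG algorithm on an arbitrary instance. Lemma \ref{lem4} collects classical formulas for the simple random walk. Throughout, $\pi(a)=1/(1+e^{2\theta a})$.

\begin{lemma}\label{lem1}
The least posterior expected loss attainable from state $s$ with $t$ rounds left is $u_t(s)$. The function $u_t$ is invariant under permutations and sign changes of the coordinates, and it is nonincreasing in each $|s_i|$.
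\end{lemma}

\begin{lemma}\label{lem2}
Let $s=(a,b,w)$ have nonnegative coordinates, with $w\in\X^{k-2}$. Then
\[
(U_0-A_1U_0)(a,b,w)=\big(c_0e^{\theta b}+c_1e^{-\theta b}\big)G(a),\qquad G(a)=\int_{y>0}2\sinh(\theta y)\nu(y+a)\dd y,
\]
where $c_0,c_1\ge0$ do not depend on $(a,b)$ and $G$ is nonincreasing. If $\ell$ is concave, then $c_0\ge c_1$. If $\ell(1)>0$, then $c_0>0$.
\end{lemma}

\begin{lemma}\label{lem3}
Run the KG algorithm on any instance $\boldsymbol{\eta}$, and let $\mathcal{G}_t$ be generated by $\{|S_{i,r}|:i\le k,\ r\le t\}$. Given $\mathcal{G}_t$, the following statements hold.
\begin{itemize}
\item If the algorithm stops after round $t$, the arms are misclassified independently, with probabilities $1/(1+e^{2|\eta_iS_{i,t}|})$.
\item If $I_{t+1}=i$ and $|S_{i,t}|=a$, then $|S_{i,t+1}|$ has the law $Q_{\eta_i}(a,\cdot)$, where
\[
\int f(y)\,Q_\eta(a,\mathrm{d}y)=\int f(|a+x|)\frac{\cosh(\eta(a+x))}{M(\eta)\cosh(\eta a)}h(x)\dd x.
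\]
\end{itemize}
Moreover, $Q_\eta(a,\cdot)$ stochastically dominates $Q_\theta(a,\cdot)$ whenever $|\eta|\ge\theta$.
\end{lemma}

\begin{lemma}\label{lem4}
Let $S(r)$ be the sum of $r$ binary rewards with parameter $\theta$. For an integer $m\ge0$, let $\tau(m)=\min\{r\ge0:|S(r)|=m\}$. For $z\in(0,1]$, define $\omega>0$ by $z\cosh\omega=\cosh\theta$. Then
\[
\E\big[z^{\tau(m)}\big]=\frac{\cosh(\theta m)}{\cosh(\omega m)},\qquad
\E\Big[\sum_{r<\tau(m)}z^r\,\mathbf{1}\{S(r)=0\}\Big]=\frac{\tanh(\omega m)}{\tanh\omega}.
\]
\end{lemma}

\subsection{Analysis of the Sampling Rule}

The main step is to show that looking further ahead never improves on the choice of the KG algorithm.

\begin{proposition}\label{prop1}
Suppose that $\ell$ is concave or that the rewards are binary. For all $t\ge0$ and $s\in\X^k$, every $i\in\arg\min_j|s_j|$ satisfies $A_iU_t(s)=U_{t+1}(s)$. If the rewards are normal and $\ell$ is concave with $\ell(1)>0$, no other arm satisfies this equality.
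\end{proposition}

The proof exchanges the order of two pulls, as in \cite{feldman,castanon,frazier}. The exchange alone is not enough. One reward can move a well-resolved arm closer to zero than all the others, and the preferred arm then changes. As in Feldman's argument, we therefore carry a monotonicity property through the induction. The property that works here is that the cost of pulling an arm, measured with the unnormalized value $U_t$, increases with the distance of that arm from zero. Unimodality of $h$ makes this property pass from one horizon to the next.

By Lemmas \ref{lem1} and \ref{lem3}, no instance in $\mathcal{C}_\theta$ is harder for the algorithm than those in the support of the prior. This yields our main result.

\begin{theorem}\label{thm1}
Suppose that $\ell$ is concave or that the rewards are binary. For every $k\ge2$, $n\ge0$ and $\theta>0$, the KG algorithm is exactly minimax:
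\[
\sup_{\boldsymbol{\eta}\in\mathcal{C}_\theta}\E^{\rm KG}_{\boldsymbol{\eta}}[\ell(W)]=r_n^*=u_n(0).
\]
The supremum is attained whenever $|\eta_i|=\theta$ for all $i$. If the rewards are normal and $\ell$ is concave with $\ell(1)>0$, every minimax policy satisfies $I_t\in\arg\min_i|S_{i,t-1}|$ for all $t\le n$, almost surely on every instance.
\end{theorem}

In particular, knowing the budget, the gap or the common variance in advance has no minimax value. For binary rewards, we may take $\ell(W)=\mathbf{1}\{W>j\}$ for each $j$. One algorithm thus minimizes all worst-case tail probabilities of the number of mistakes. The binary case also solves a nonparametric problem.

\begin{corollary}\label{cor1}
Let $0<\Delta<1$, and consider all instances whose rewards lie in $[-1,1]$ and whose means satisfy $|\mu_i|\ge\Delta$. Replace each reward $X$ by a random sign with mean $X$ and run the KG algorithm. This policy is exactly minimax for every $n$ and $\ell$. Its worst-case risk is the binary value $r_n^*$ with $\tanh\theta=\Delta$.
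\end{corollary}

\begin{remark}
Theorem \ref{thm1} covers normal arms with different known variances if the gap condition is $|\mu_i|/\sigma_i\ge d$ for some $d>0$. After standardization, the index is $|S_{i,t}|/\sigma_i$, which is the error margin of \cite{broadie}.
\end{remark}

\subsection{Analysis of the Minimax Risk for Binary Rewards}

With binary rewards, the algorithm raises the arms one at a time from $|S_i|=m$ to $|S_i|=m+1$. For $m\ge0$ and $0\le j\le k$, let
\[
\Lambda_{m,j}=\E\,\ell\big(\mathrm{Bin}(j,\pi(m+1))+\mathrm{Bin}(k-j,\pi(m))\big),
\]
with independent binomials. This is the expected loss when $j$ arms have been raised. For $j<k$, let $T_{m,j}$ be the sum of $j+1$ copies of $\tau(m+1)$ and $k-j$ copies of $\tau(m)$, all independent.

\begin{theorem}\label{thm2}
For binary rewards and all $k\ge2$, $n\ge0$, $\theta>0$ and $\ell$,
\[
r_n^*=\sum_{m=0}^{\infty}\sum_{j=0}^{k-1}\big(\Lambda_{m,j}-\Lambda_{m,j+1}\big)\,\P(T_{m,j}>n).
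\]
\end{theorem}

The time $\tau(m)$ is the duration of a sequential probability ratio test with error probability $\pi(m)$. Each $T_{m,j}$ contains $k+1$ such durations, although there are only $k$ arms. The extra duration accounts for the return of one arm to zero, and it explains the factor $k+1$ in the remaining results.

\begin{corollary}\label{cor2}
For binary rewards and fixed $k$ and $\theta$,
\[
\lim_{n\to\infty}-\frac1n\log e_n^*=\lim_{n\to\infty}-\frac1n\log a_n^*=\log\cosh\theta-\log\cosh\Big(\frac{k-1}{k+1}\theta\Big).
\]
\end{corollary}

\subsection{Analysis of PE and AR for Normal Rewards}

A normal reward can be imitated by many binary rewards with a small gap. Theorem \ref{thm2} therefore gives a lower bound in the normal model. We match it with a direct analysis of the algorithm.

\begin{theorem}\label{thm3}
For normal rewards, let $d=\Delta/\sigma$ and $x=2kd^2n/(k+1)^2$. For all $k\ge2$, $n\ge1$ and $d>0$,
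\[
e^{-40-18\sqrt{x/k}}\min\big\{e^{-x/k},\,ke^{-x}\big\}\ \le\ e_n^*\ \le\ a_n^*\ \le\ 2(x+2)\,e^{1+2d+2d^2}\,ke^{-x}.
\]
\end{theorem}

For the upper bound, we control the sample counts by comparing indices in the rounds in which an arm is pulled. This technique was used for APT in \cite{locatelli} and for the normal-prior KG algorithm in \cite{ligao}. We also use the largest value reached by the minimum index, as in \cite{ouhamma}.

\begin{corollary}\label{cor3}
For normal rewards and fixed $k$, $\Delta$ and $\sigma$,
\[
\lim_{n\to\infty}-\frac1n\log e_n^*=\lim_{n\to\infty}-\frac1n\log a_n^*=\frac{2k\Delta^2}{(k+1)^2\sigma^2}.
\]
Moreover, as $\delta\to0$, uniformly over $k\ge2$ and $0<\Delta\le\sigma$,
\[
\min\{n:e_n^*\le\delta\}=(1+o(1))\frac{(k+1)^2\sigma^2}{2k\Delta^2}\log\frac{k}{\delta}.
\]
\end{corollary}

\section{Numerical Examples}\label{sec4}

We compare the KG algorithm with the best allocation fixed in advance. The numbers are evaluations of the formulas above and involve no simulation.

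\begin{itemize}
\item \emph{Example 1.} Take two binary arms with $\Delta=1/2$, so that a reward has the correct sign with probability at least $3/4$. Table \ref{tab1} gives the PE from Theorem \ref{thm2}. It also gives the PE of the best fixed allocation followed by majority votes. At $n=2,4,6$ a fixed allocation is also minimax, so the uniqueness statement of Theorem \ref{thm1} does not extend to binary rewards.
\item \emph{Example 2.} Take normal rewards. A fixed allocation gives some arm at most $n/k$ pulls, and its best exponent is $\Delta^2/(2k\sigma^2)$. By Corollary \ref{cor3}, the KG algorithm multiplies this exponent by $16/9$ for $k=2$, by $9/4$ for $k=3$ and by $400/121$ for $k=10$. The factor tends to $4$ as $k$ grows.
\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case PE in Example 1.}\label{tab1}
\begin{tabular}{lccccc}
\toprule
Budget $n$ & 2 & 4 & 6 & 8 & 10\\
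\midrule
KG algorithm & 0.4375 & 0.3672 & 0.2881 & 0.2213 & 0.1699\\
Best fixed allocation & 0.4375 & 0.3672 & 0.2881 & 0.2436 & 0.1963\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Discussion}\label{sec5}

Under a minimum-gap condition, the fixed-budget TBP has an exact solution that needs no tuning: pull the arm whose reward sum is closest to zero. We have proved its optimality at every budget, computed its risk for binary rewards, and found the sharp sample complexity for normal rewards.

The guarantee concerns the worst case over $\mathcal{C}_\theta$. We do not claim that the algorithm is the best choice on instances with very unequal gaps, or in the variant where arms may lie arbitrarily close to the threshold and are then not scored. The proof also uses the symmetry of the reward family about the threshold. Exact solutions for Bernoulli rewards with a noncentral threshold, and for normal rewards with nonconcave losses, remain to be found.

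\newpage
\appendix
\renewcommand\thesection{A.\arabic{section}}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\section{Proof of Lemma \ref{lem1}}

Under the posterior at $s$, the mistakes of any fixed report are independent. The mistake on arm $i$ has probability at least $\pi(|s_i|)$, with equality if the report is the sign of $s_i$. Since $\ell$ is nondecreasing, reporting the signs of $s$ is optimal and has expected loss $u_0(s)$. After division by $Z$, (\ref{dp}) is the Bellman recursion. The first claim follows by backward induction. The invariances hold for $U_0$ and $Z$, and (\ref{dp}) preserves them because $\nu$ is even.

Now fix the laws of $\xi_j$ for $j\ne i$, and let $p=\P(\xi_i=1)$ range over $[0,1]$. The expected loss of each $t$-round policy is affine in $p$, so the optimal loss is concave in $p$. Negating the rewards and the report of arm $i$ shows that the optimal loss is the same at $p$ and $1-p$. It is therefore nonincreasing in $|p-1/2|$, which is an increasing function of $|s_i|$.
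\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem2}}

Splitting the sum that defines $U_0$ according to $\xi_1$ gives
\[
U_0(y,b,w)=\alpha_0e^{\theta|y|}+\alpha_1e^{-\theta|y|},\qquad \alpha_1-\alpha_0=c_0e^{\theta b}+c_1e^{-\theta b},
\]
where $\alpha_0,\alpha_1$ do not depend on $y$ and, for $j=0,1$,
\[
c_j=\sum_{\xi'\in\{-1,1\}^{k-2}}e^{\theta\langle\xi',w\rangle}\big[\ell(m(\xi')+j+1)-\ell(m(\xi')+j)\big].
\]
All claims about $c_0$ and $c_1$ follow from this formula. Next,
\[
U_0(y,b,w)=\alpha_0e^{\theta y}+\alpha_1e^{-\theta y}-2(\alpha_1-\alpha_0)\sinh(\theta|y|)\,\mathbf{1}\{y<0\}.
\]
Integrate against $\nu(y-a)$. The first two terms give $U_0(a,b,w)$, because $\int e^{\pm\theta x}\nu(x)\dd x=1$. The last gives $-(\alpha_1-\alpha_0)G(a)$, because $\nu$ is even. Finally, $G$ is nonincreasing because $\nu$ is nonincreasing on the positive half-line.
\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem3}}

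The arms $I_1,\dots,I_{t+1}$ are $\mathcal{G}_t$-measurable. Let $\P_0$ be the law under which all rewards have density $h$. Negating all rewards of one arm preserves $\P_0$, all absolute sums, and the sequence of pulls. Hence, under $\P_0$ and given $\mathcal{G}_t$, the signs of the nonzero $S_{i,t}$ are independent and uniform.

On the full history up to round $t$,
\[
\frac{\mathrm{d}\P_{\boldsymbol{\eta}}}{\mathrm{d}\P_0}=\prod_ie^{\eta_iS_{i,t}}M(\eta_i)^{-N_{i,t}}.
\]
Under $\P_{\boldsymbol{\eta}}$ and given $\mathcal{G}_t$, the signs are therefore independent with weights $e^{\pm\eta_i|S_{i,t}|}$. Together with the fair coins used at zero, this proves the first statement.

Averaging over the signs shows that the likelihood ratio on $\mathcal{G}_t$ is $\prod_i\cosh(\eta_iS_{i,t})M(\eta_i)^{-N_{i,t}}$. Under $\P_0$, the next absolute sum of the pulled arm has the law of $|a+X|$ with $X\sim h$. Weighting this law by the quotient of the likelihood ratios on $\mathcal{G}_{t+1}$ and $\mathcal{G}_t$ proves the second statement.

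The density of $Q_\eta(a,\cdot)$ with respect to $Q_\theta(a,\cdot)$ is proportional to $\cosh(\eta y)/\cosh(\theta y)$. If $|\eta|\ge\theta$, its logarithmic derivative $|\eta|\tanh(|\eta|y)-\theta\tanh(\theta y)$ is nonnegative for $y\ge0$. A nondecreasing likelihood ratio implies stochastic dominance.
\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem4}}

The case $m=0$ is trivial, so let $m\ge1$. As in the previous proof, the path of $|S|$ up to $\tau(m)$ has likelihood ratio
\begin{equation}\label{walklr}
\cosh(\theta m)\,(\cosh\theta)^{-\tau(m)}
\end{equation}
with respect to the fair walk. For the fair walk, $\cosh(\omega S(r))(\cosh\omega)^{-r}$ is a martingale that is bounded up to $\tau(m)$. Thus $\E_0[(\cosh\omega)^{-\tau(m)}]=1/\cosh(\omega m)$, which gives the first formula.

A path of length $r$ that ends at zero has likelihood ratio $(\cosh\theta)^{-r}$. The second expectation is therefore $g(0)$, where $g(y)$ is the expected number of visits to zero of the fair walk started at $y$, killed at $\pm m$ and discounted by $1/\cosh\omega$ per step. The function $g$ is the unique solution of
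\[
g(\pm m)=0,\qquad g(y)=\mathbf{1}\{y=0\}+\frac{g(y-1)+g(y+1)}{2\cosh\omega}\quad(|y|<m).
\]
Substitution verifies that $g(y)=\sinh(\omega(m-|y|))/(\cosh(\omega m)\tanh\omega)$.
\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop1}}

Since $0\le U_t\le\ell(k)Z$ and $A_iZ=Z$, all integrals below are finite. By Tonelli's theorem, $A_1A_2U_t=A_2A_1U_t$. For $b\in\X$ and $z\in\X^{k-1}$, let
\[
\rho_t(b;z)=(A_1U_t-U_{t+1})(b,z)\ge0.
\]
By the invariances in Lemma \ref{lem1}, this is the cost of pulling any arm whose sum is $b$ when the other sums are $z$. It is unchanged by sign changes and by permutations of $z$. For nonnegative $a,b,w$, let
\[
D_t(b;a,w)=(A_2U_t-A_1U_t)(a,b,w).
\]
By symmetry, $D_t(a;a,w)=0$. We use the convention $\min w=\infty$ when $k=2$.

\medskip\noindent\emph{1. The induction hypothesis.} Let $\ell$ be concave. We prove the following statement for all $t$:
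\begin{center}
(P$_t$)\quad if $0\le a\le\min w$, then $b\mapsto D_t(b;a,w)$ is nondecreasing on $\X\cap[a,\infty)$.
\end{center}
If (P$_t$) holds, then $D_t(b;a,w)\ge0$ whenever $a$ is the smallest coordinate. So an arm with the smallest absolute sum attains $\min_iA_iU_t$, which is the claim of the proposition. Furthermore, write $(|z_1|,\dots,|z_{k-1}|)$ as $(a,w)$ with the smallest entry first. Then $\rho_t(b;z)$ equals $0$ for $0\le b\le a$ and equals $D_t(b;a,w)$ for $b\ge a$. Thus (P$_t$) implies, for every $z$,
\begin{equation}\label{mono}
\rho_t(b;z)=0\ \text{ for }0\le b\le\min_j|z_j|,\qquad b\mapsto\rho_t(b;z)\text{ is nondecreasing for }b\ge0.
\end{equation}

\medskip\noindent\emph{2. The base case.} Applying Lemma \ref{lem2} to both arms gives
\begin{equation}\label{base}
D_0(b;a,w)=\big(c_0e^{\theta b}+c_1e^{-\theta b}\big)G(a)-\big(c_0e^{\theta a}+c_1e^{-\theta a}\big)G(b).
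\end{equation}
The first product is nondecreasing in $b\ge0$ because $c_0\ge c_1\ge0$. The second is nonincreasing in $b$ because $G$ is. This proves (P$_0$).

\medskip\noindent\emph{3. The induction step.} Assume (P$_t$), and let $0\le a\le\min w$ and $b\ge a$. By the definition of $\rho_t$,
\begin{align*}
U_{t+1}(a,y,w)&=A_1U_t(a,y,w)-\rho_t(a;y,w),\\
U_{t+1}(y,b,w)&=A_2U_t(y,b,w)-\rho_t(b;y,w).
\end{align*}
Integrate the first line against $\nu(y-b)$ and the second against $\nu(y-a)$, and subtract. The terms $A_2A_1U_t$ and $A_1A_2U_t$ cancel. By (\ref{mono}), $\rho_t(a;y,w)=0$ when $|y|\ge a$. Hence
\begin{equation}\label{step}
D_{t+1}(b;a,w)=\int\rho_t(b;y,w)\,\nu(y-a)\dd y-\int_{|y|<a}\rho_t(a;y,w)\,\nu(b-y)\dd y.
\end{equation}
The first integral is nondecreasing in $b$ by (\ref{mono}). In the second, $b-y>0$ and $\rho_t\ge0$, so this integral is nonincreasing in $b$. This proves (P$_{t+1}$).

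\medskip\noindent\emph{4. Binary rewards.} For an arbitrary nondecreasing $\ell$, we prove by induction only that $D_t(b;a,w)\ge0$ whenever $a\le\min w$ and $b\ge a+1$. This suffices for the claim and for the first half of (\ref{mono}), which is all that the derivation of (\ref{step}) uses. In (\ref{base}), $G(b)=0$ because $b\ge1$. In (\ref{step}), the second integral vanishes because $b-y\ge2$. The remaining terms are nonnegative.

\medskip\noindent\emph{5. Strictness.} Let the rewards be normal, and let $\ell$ be concave with $\ell(1)>0$. Then $G$ is strictly decreasing and $c_0>0$, so $D_0$ is strictly increasing in $b$. Suppose that (P$_t$) holds with strict monotonicity. For $a\le b<b'$ and $|y|<b'$, we then have $\rho_t(b';y,w)>\rho_t(b;y,w)$. Since $\nu>0$, the first integral in (\ref{step}) is strictly increasing in $b$. By induction, $D_t(b;a,w)>0$ for all $t$ and $b>a$.
\hfill$\blacksquare$

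\section{Proof of Theorem \ref{thm1}}

The prior is supported on $\mathcal{C}_\theta$, so Lemma \ref{lem1} gives $r_n^*\ge u_n(0)$.

Run the KG algorithm on $\boldsymbol{\eta}\in\mathcal{C}_\theta$. By Lemma \ref{lem3}, given $\mathcal{G}_n$ the mistakes are independent with probabilities at most $\pi(|S_{i,n}|)$. Hence
\[
\E_{\boldsymbol{\eta}}[\ell(W)\mid\mathcal{G}_n]\le u_0(S_n).
\]
For $t<n$, let $i=I_{t+1}$. The function $u_{n-t-1}$ is nonincreasing in $|s_i|$, and $Q_{\eta_i}$ dominates $Q_\theta$. Replacing $Q_{\eta_i}$ by $Q_\theta$ and using Proposition \ref{prop1}, we get
\[
\E_{\boldsymbol{\eta}}[u_{n-t-1}(S_{t+1})\mid\mathcal{G}_t]\le\frac{A_iU_{n-t-1}(S_t)}{Z(S_t)}=u_{n-t}(S_t).
\]
Chaining these inequalities yields $\E_{\boldsymbol{\eta}}[\ell(W)]\le u_n(0)$. All of them are equalities if $|\eta_i|=\theta$ for every $i$. This proves minimaxity.

For uniqueness, note that a minimax policy has Bayes risk at most $u_n(0)$. On the other hand, by telescoping, the Bayes risk of any policy is at least
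\[
\E[u_0(S_n)]=u_n(0)+\sum_{t=1}^n\E\left[\frac{(A_{I_t}U_{n-t}-U_{n-t+1})(S_{t-1})}{Z(S_{t-1})}\right].
\]
Each integrand is nonnegative, so for a minimax policy it vanishes almost surely under the prior mixture. The strict part of Proposition \ref{prop1} then forces $I_t\in\arg\min_i|S_{i,t-1}|$. For normal rewards, the laws of the history under different instances are mutually absolutely continuous. The conclusion therefore holds on every instance.
\hfill$\blacksquare$

\section{Proof of Corollary \ref{cor1}}

The class contains the binary instances, so its minimax risk is at least $r_n^*$. The random signs are independent binary rewards with the original means. Theorem \ref{thm1} bounds the risk of the stated policy by $r_n^*$ when all $|\mu_i|<1$. This risk is a polynomial in the means, so the bound extends to $|\mu_i|\le1$.
\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm2}}

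Run the KG algorithm indefinitely on $\boldsymbol{\eta}=(\theta,\dots,\theta)$. By Theorem \ref{thm1} and Lemma \ref{lem3}, $r_t^*=\E[u_0(S_t)]$ for every $t$. Generate the rewards in advance as independent walks $S_i(\cdot)$, with hitting times $\tau_i(\cdot)$.

The run passes through stages $(m,j)$, with $m\ge0$ and $0\le j<k$, in lexicographic order. In stage $(m,j)$, arms $1,\dots,j$ rest at absolute sum $m+1$ and arms $j+2,\dots,k$ rest at absolute sum $m$. Arm $j+1$ starts at absolute sum $m$ and is pulled until it reaches $m+1$. Within this stage, $u_0$ is an affine function of $\pi(|s_{j+1}|)$. Call its slope $\kappa_{m,j}\ge0$. Since $\pi(a)=(1-\tanh(\theta a))/2$,
\begin{equation}\label{lamdiff}
\Lambda_{m,j}-\Lambda_{m,j+1}=\frac{\kappa_{m,j}\sinh\theta}{2\cosh(\theta m)\cosh(\theta(m+1))}.
\end{equation}

For binary rewards, $G(a)=0$ when $a\ge1$. By Lemmas \ref{lem2} and \ref{lem3}, a pull of an arm with a nonzero sum leaves the conditional expectation of $u_0$ unchanged. A pull at zero in stage $(m,j)$ lowers $u_0$ by exactly $\frac12\kappa_{m,j}\tanh\theta$. Such pulls correspond to the indices $r$ with $\tau_{j+1}(m)\le r<\tau_{j+1}(m+1)$ and $S_{j+1}(r)=0$. The pull with index $r$ takes place in round
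\[
r+1+\sum_{i\le j}\tau_i(m+1)+\sum_{i\ge j+2}\tau_i(m).
\]
Put $\varphi_m=\E[z^{\tau(m)}]$. Independence of the walks and Lemma \ref{lem4} give
\[
\sum_{t\ge1}(r_{t-1}^*-r_t^*)z^t=\sum_{m,j}\frac{\kappa_{m,j}\tanh\theta}{2}\cdot z\,\frac{\tanh(\omega(m+1))-\tanh(\omega m)}{\tanh\omega}\cdot\varphi_{m+1}^{\,j}\varphi_m^{\,k-j-1}.
\]
Since $z\cosh\omega=\cosh\theta$, the middle factor equals
\[
\frac{\cosh\theta}{\cosh(\omega m)\cosh(\omega(m+1))}=\frac{\varphi_m\varphi_{m+1}\cosh\theta}{\cosh(\theta m)\cosh(\theta(m+1))}.
\]
By (\ref{lamdiff}), the term with index $(m,j)$ is therefore $(\Lambda_{m,j}-\Lambda_{m,j+1})\E[z^{T_{m,j}}]$. All coefficients are nonnegative, and comparing them gives
\[
r_0^*-r_n^*=\sum_{m,j}(\Lambda_{m,j}-\Lambda_{m,j+1})\,\P(T_{m,j}\le n).
\]
Finally, $\Lambda_{m,k}=\Lambda_{m+1,0}\to0$, so the differences sum to $\Lambda_{0,0}=r_0^*$. The formula follows.
\hfill$\blacksquare$

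\section{Proof of Corollary \ref{cor2}}

Let $V_m$ be the sum of $k+1$ independent copies of $\tau(m)$. In the stochastic order, $V_m\le T_{m,j}\le V_{m+1}$. Theorem \ref{thm2} thus gives
\begin{equation}\label{sandwich}
\sup_m\Lambda_{m,0}\,\P(V_m>n)\le r_n^*\le\sum_{m\ge0}\Lambda_{m,0}\,\P(V_{m+1}>n).
\end{equation}
For both PE and AR, $\frac12e^{-2\theta m}\le\Lambda_{m,0}\le ke^{-2\theta m}$. Put $v=\frac{k-1}{k+1}\theta$ and $\gamma=\log(\cosh\theta/\cosh v)\le\theta$. By (\ref{walklr}),
\[
\P_\theta(V_m>n)=\Big(\frac{\cosh(\theta m)}{\cosh(vm)}\Big)^{k+1}\E_v\big[e^{-\gamma V_m}\mathbf{1}\{V_m>n\}\big].
\]
Since $(k+1)(\theta-v)=2\theta$, the first factor lies between $2^{-k-1}e^{2\theta m}$ and $e^{2\theta m}$.

In the upper bound of (\ref{sandwich}), each term with $m<n$ is then at most $ke^{2\theta-\gamma n}$. The other terms sum to $O(e^{-2\theta n})$. For the lower bound, fix $\epsilon>0$ and take $m=\lceil(1+\epsilon)n\tanh(v)/(k+1)\rceil$. By the law of large numbers, $V_m/n\to1+\epsilon$ in $\P_v$-probability. Hence $r_n^*\ge(1-o(1))2^{-k-2}e^{-\gamma(1+2\epsilon)n}$. Letting $\epsilon\to0$ completes the proof.
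\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm3}}

Rescale so that $\sigma=1$ and $\theta=\Delta=d$. Define
\[
v=\frac{k-1}{k+1}d,\qquad\beta=d-v=\frac{2d}{k+1},\qquad\gamma=\frac{d^2-v^2}{2}=\frac{2kd^2}{(k+1)^2}.
\]
Then $x=\gamma n$, and
\begin{equation}\label{ids}
(k-1)\beta=2v,\qquad\beta v=\frac{k-1}{k}\gamma,\qquad\frac{\gamma}{v^2}=\frac{2k}{(k-1)^2}\le\frac8k,\qquad\frac dv\le3.
\end{equation}
The inequality $e_n^*\le a_n^*$ is immediate.

\subsection*{Upper bound}

By Theorem \ref{thm1}, it suffices to analyze the KG algorithm when all means equal $d$. Generate the rewards in advance as independent walks $S_i(\cdot)$. Write $\P_d$ and $\P_v$ for the laws of a walk with $\mathcal{N}(d,1)$ and $\mathcal{N}(v,1)$ steps. Their likelihood ratio after $r$ steps is $e^{\beta S(r)-\gamma r}$.

\medskip\noindent\emph{1. The misclassified arm.} For $l\ge0$ and an integer $q$, let $B(l,q)$ be the event that some $r\ge\max\{q,0\}$ satisfies $S(r)\le0$ and $\max_{r'\le r}|S(r')|\ge l$. On this event, the walk either falls to $-l$ or below, or reaches $[l,\infty)$ and afterwards drops by at least $l$. Under $\P_v$, each possibility has probability at most $e^{-2vl}$, by the maximal inequality for the martingale $e^{-2vS(r)}$. Changing measure at the first such $r$ gives
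\begin{equation}\label{wrong}
\P_d(B(l,q))\le2e^{-2vl-\gamma q}.
\end{equation}
The same martingale argument under $\P_d$ gives $\P_d(B(l,0))\le2e^{-2dl}$.

\medskip\noindent\emph{2. The other arms.} For $l'>0$, let $\tau^+(l')=\min\{r:S(r)\ge l'\}$. Given the crossing time and the path before it, the overshoot has the law of $X-y$ given $X\ge y$, for some $y>0$. Under $\P_v$, we have $X\sim\mathcal{N}(v,1)$, and this law is stochastically at most that of $v+|Y|$ with $Y$ standard normal. For $y\ge v$, this holds because the normal hazard rate is increasing. For $y<v$, it holds because $X-y\le X$, and $X$ given $X\ge y$ is stochastically at most $X$ given $X\ge v$.

With $\Phi$ the standard normal distribution function, $\E e^{\beta|Y|}=2\Phi(\beta)e^{\beta^2/2}\le e^{\beta+\beta^2/2}$. Therefore
\begin{equation}\label{others}
\Big(\E_d\,e^{\gamma\tau^+(l')}\Big)^{k-1}=\Big(\E_v\,e^{\beta S(\tau^+(l'))}\Big)^{k-1}\le e^{2v(l'+1+v+\beta/2)}\le e^{2vl'+2d+2d^2}.
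\end{equation}

\medskip\noindent\emph{3. Combination.} Let $H=\max_{0\le t\le n}\min_j|S_{j,t}|$. Suppose that $l\le H<l'$ and that arm $i$ is misclassified. An arm is pulled only when its absolute sum is at most $H$, so $N_{j,n}\le\tau_j^+(l')$ for every $j$. Also, $|S_{i,t}|\ge l$ for some $t\le n$, and $S_{i,n}\le0$. Hence the walk of arm $i$ belongs to $B(l,q)$ with $q=n-\sum_{j\ne i}\tau_j^+(l')$, which is independent of that walk. By (\ref{wrong}) and (\ref{others}),
\[
\P(\text{arm $i$ is misclassified},\ l\le H<l')\le2e^{2v(l'-l)+2d+2d^2-x}.
\]
Cover $[0,\lceil x\rceil/(2d))$ by $\lceil x\rceil$ intervals of length $1/(2d)$. Each contributes at most $2e^{1+2d+2d^2-x}$. The case $H\ge\lceil x\rceil/(2d)$ contributes at most $2e^{-x}$, by the last bound of Step 1. Summing over the cases and the arms proves the upper bound.

\subsection*{Lower bound}

\noindent\emph{1. Reduction to binary rewards.} Consider binary arms with parameters $\pm d/\sqrt N$. Add an independent uniform variable on $[-1,1]$ to the sum of $N$ rewards and divide by $\sqrt N$. By the de Moivre--Laplace local limit theorem and Scheff\'e's lemma, the result converges in total variation to $\mathcal{N}(\pm d,1)$ as $N\to\infty$. So an $n$-round policy for normal rewards yields an $Nn$-round policy for binary rewards whose Bayes risk differs by $o(1)$. By Theorem \ref{thm1}, $e_n^*$ is at least the upper limit of these binary minimax values.

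Fix a real $m>0$ and apply the left side of (\ref{sandwich}) at level $\lceil m\sqrt N\rceil$. Lemma \ref{lem4} with $z=e^{-\lambda/N}$ shows that $\tau(\lceil m\sqrt N\rceil)/N$ converges in law to a variable with Laplace transform
\begin{equation}\label{lap}
\lambda\mapsto\frac{\cosh(dm)}{\cosh\big(m\sqrt{d^2+2\lambda}\big)}.
\end{equation}
Let $V$ be the sum of $k+1$ independent copies of this variable, and now write $\P_d$ for its law. The portmanteau theorem gives
\begin{equation}\label{low1}
e_n^*\ge\big[1-(1-\pi(m))^k\big]\P_d(V>n)\ge\frac12\min\Big\{1,\frac k2e^{-2dm}\Big\}\P_d(V>n).
\end{equation}

\medskip\noindent\emph{2. Change of measure.} Let $\P_v$ be the law of $V$ with $v$ in place of $d$. Comparing and differentiating the transforms (\ref{lap}) gives
\[
\frac{\mathrm{d}\P_d}{\mathrm{d}\P_v}=\Big(\frac{\cosh(dm)}{\cosh(vm)}\Big)^{k+1}e^{-\gamma V},\qquad
L:=\E_vV=\frac{(k+1)m\tanh(vm)}{v},\qquad \mathrm{Var}_v(V)\le\frac{L}{v^2}.
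\]
As $m$ varies, $L$ takes every positive value. Choose $m$ so that $L-2\sqrt L/v=n$, and put $\bar x=\gamma L$. By Chebyshev's inequality, $\P_v(n<V<L+2\sqrt L/v)\ge3/4$. Convexity of $\log\cosh$ gives
\[
(k+1)\log\frac{\cosh(dm)}{\cosh(vm)}\ge(k+1)\beta m\tanh(vm)=\beta vL.
\]
Using (\ref{ids}), we obtain
\begin{equation}\label{low2}
\P_d(V>n)\ge\frac34\exp\Big\{\beta vL-\gamma L-\frac{2\gamma\sqrt L}{v}\Big\}\ge\frac34\exp\Big\{-\frac{\bar x}{k}-6\sqrt{\bar x/k}\Big\}.
\end{equation}

\medskip\noindent\emph{3. Combination.} Since $y(1-\tanh y)\le1/2$ for $y\ge0$, we have $m\le vL/(k+1)+1/(2v)$. Hence $2dm\le\beta vL+d/v\le\frac{k-1}{k}\bar x+3$. Together with (\ref{low1}) and (\ref{low2}), this gives
\[
e_n^*\ge\frac{3}{16}\,e^{-3-6\sqrt{\bar x/k}}\min\big\{e^{-\bar x/k},\,ke^{-\bar x}\big\}.
\]
The choice of $m$ implies $\sqrt L\le\sqrt n+2/v$, so $\sqrt{\bar x}\le\sqrt x+\sqrt{32/k}$. It follows that $\bar x\le x+12\sqrt{x/k}+16$ and $\sqrt{\bar x/k}\le\sqrt{x/k}+3$. Substituting these two bounds proves the lower bound.
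\hfill$\blacksquare$

\section{Proof of Corollary \ref{cor3}}

For fixed $k$ and $d$, both bounds in Theorem \ref{thm3} are $e^{-x+o(x)}$. This gives the exponent.

Now let $d\le1$ and fix $\epsilon\in(0,1/2)$. If $x\ge(1+\epsilon)\log(k/\delta)$, the upper bound is at most $\delta$ once $\delta$ is smaller than a constant that depends only on $\epsilon$. If $x\le(1-\epsilon)\log(k/\delta)$, then $x/k\le1+\frac12\log(1/\delta)$ and $ke^{-x}\ge\delta^{1-\epsilon}$. The lower bound is then at least
\[
\delta^{1-\epsilon}\exp\Big\{-41-18\sqrt{1+\tfrac12\log(1/\delta)}\Big\}.
\]
This exceeds $\delta$ once $\delta$ is smaller than another constant that depends only on $\epsilon$. One round changes $x$ by $\gamma\le1/2$, so rounding $n$ to an integer is negligible. Thus the smallest sufficient budget satisfies $\gamma n=(1+o(1))\log(k/\delta)$, uniformly in $k$ and $d$.
\hfill$\blacksquare$

\end{document}
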